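# Selective inference after $o(n\log n)$ adaptive queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst examines an i.i.d. sample of size $n$ through $K$ adaptively chosen bounded queries, each answered with Gaussian noise of the order of a standard error, and then chooses a parameter. Markovic and Taylor (2016) developed nonparametric conditional inference after a fixed number of randomized queries. We show that their Gaussian pivot can have coverage tending to zero once $K\gg\sqrt n$, and we construct a closed-form pivot that is asymptotically exact for $K=o(n\log n)$. It weights each observation by the likelihood ratio of the answers without and with that observation. The limit theorem is conditional on everything the analyst saw. It is uniform over distributions and analysts, provided the covariance matrix of the queries has norm at most $n^{1/2-\varepsilon}$. For fixed $K$ it covers selection events of probability $e^{-Cn}$.

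The order $n\log n$ cannot be improved: after a constant multiple of $n\log n$ queries, no method estimates the selected parameter consistently. The same pivot applies to multiple runs of the randomized LASSO with a Lipschitz loss and $o(n\log n)$ predictors.

## 1. Introduction

Conditional selective inference accounts for a look at the data by conditioning on its outcome (Fithian et al., 2014; Lee et al., 2016). Markovic and Taylor (2016) proposed using it for a whole exploratory analysis. The analyst runs several randomized queries, reads the results, and chooses a target by any means she likes. The randomization is known, so the likelihood of what she saw is known, even though her reasoning is not. Bi et al. (2020) developed this proposal further.

Outside parametric models the approach rests on a *selective CLT* (Tian and Taylor, 2018), which justifies replacing the queried statistics by a Gaussian vector. Markovic and Taylor keep the dimension of this vector fixed. For Gaussian randomization they also need the parameter to be close to the selection region. Panigrahi (2023) reaches moderate deviations, and Liu et al. (2022) treat black-box selection, both in fixed dimension. Rasines and Young (2023) and Perry et al. (2026) use normal approximation over convex sets, so the selection probability must dominate the approximation error. Tian and Taylor (2017) allow growing dimension for certain affine rules with fixed design. See Neufeld et al. (2026) for a review.

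The literature on adaptive data analysis does permit very many queries (Dwork et al., 2015; Bassily et al., 2016). It bounds the selection bias, and the resulting intervals are conservative and not conditional on the answers.

This leaves a basic question about the multiple queries framework. How many queries can an analyst make and still obtain asymptotically exact conditional inference, with no model for the data? We find that the answer is of order $n\log n$. In most of this range the Gaussian limit gives the wrong correction, so we work directly with the conditional law of the sample.

### 1.1. Contributions of this paper

We describe the results for noise of the order of a standard error.

**(T1) Selective CLT for $o(n\log n)$ queries.** A reweighted and studentized estimator is asymptotically standard normal given the answers (Theorem 3 and Corollary 4). It requires no sampling.

**(T2) Length.** If the queries have bounded covariance, the intervals have length of order $n^{-1/2}$ for $K=O(n)$. For $K=o(n)$ they match the optimal intervals of the exactly Gaussian model (Theorem 5).

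**(T3) Limits.** The plugin Gaussian pivot can fail for $K\gg\sqrt n$ (Proposition 1). Every method fails at a constant multiple of $n\log n$ (Theorem 7).

There are two applications to the setting of Markovic and Taylor.

**(A1) Rare events.** For a fixed number of bounded queries with Gaussian randomization, the new pivot needs no local alternatives assumption.

**(A2) Multiple views in high dimension.** The pivot is valid after several randomized $\ell_1$-penalized fits with $o(n\log n)$ predictors (Theorem 6).

Two ingredients come from spatial statistics. Our weights are analogues of the inverse conditional intensities of Stoyan and Grabarnik (1991), and Lemma 2 is a version of the identity of Nguyen and Zessin (1979). The variance estimate resembles that of Coeurjolly and Rubak (2013).

Studentized CLTs for conditionally centered sums were proved by Comets and Janžura (1998), using Stein's method for local interactions, and by Deb (2025) for interactions with bounded absolute row sums. Neither applies here, since for $K\asymp n$ the absolute row sums can be of order $\sqrt n$. Our proof uses only an operator norm. It also establishes the lower bound on the variance estimate, which Deb takes as an assumption.

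### 1.2. Outline

Section 2 introduces the method in an example, and Section 3 gives the general construction. Section 4 states the selective CLT. Section 5 treats the randomized LASSO, and Section 6 gives the impossibility result. The proofs are in the supplement.

## 2. Simple example: inference after viewing many noisy means

Let $X_1,\dots,X_n$ be i.i.d. from $P$ on $\{-1,1\}^K$, with empirical measure $P_n$. The analyst sees
$$Y=n^{-1/2}\sum_i X_i+\omega,\qquad \omega\sim N(0,I_K),$$
and then chooses a bounded function $f$. Her target is $\theta=Pf=\int f\,dP$.

### 2.1. Plugin Gaussian pivot

The plugin construction treats $(P_nf,\bar X)$ as Gaussian with its estimated covariance and conditions on the nuisance statistic. If we also condition on $Y$, completing the square gives the pivot $\Phi\{(\tilde\theta-\theta)/\widetilde{\rm se}\}$, where
$$\tilde\theta=P_nf-\hat C^T\omega/\sqrt n,\qquad \widetilde{\rm se}^2=(\hat v+\|\hat C\|^2)/n. \tag{1}$$
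Here $\hat v$ is the sample variance of $f(X)$ and $\hat C$ is its sample covariance with $X$.

**Proposition 1 (Failure of the Gaussian pivot).** *Let $P$ be uniform and $f(x)=\cos(\langle x,Y\rangle/\sqrt K)$. If $\sqrt n\ll K\ll n$, then $n(\tilde\theta-\theta)/K\to1/(2e)$ and $(\tilde\theta-\theta)/\widetilde{\rm se}\to\infty$ in probability.*

Coverage therefore tends to zero, although the queries are independent and no rare event is involved.

### 2.2. Reweighting

Given $Y$, the sample has density proportional to $\exp(-\|\omega\|^2/2)$ with respect to $P^n$, where $\omega=Y-n^{-1/2}\sum_iX_i$. Multiplying this density by
$$w_i=\exp\Big(\tfrac12\|\omega\|^2-\tfrac12\|\omega+X_i/\sqrt n\|^2\Big)$$
removes its dependence on $X_i$. After weighting, $X_i$ therefore behaves like a fresh draw from $P$, and $\sum_iw_i\{f(X_i)-\theta\}$ has conditional mean exactly zero.

The correction in (1) corresponds to the linear approximation $w_i\approx1-\langle X_i,\omega\rangle/\sqrt n$. The omitted term has size $K/n$, which explains Proposition 1.

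## 3. General setup

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on a standard Borel space $\mathcal X$. For $k=1,\dots,K$, the analyst chooses $q_k:\mathcal X\to[-1,1]$ as a measurable function of the earlier answers and an independent random seed. She receives
$$Y_k=\sqrt n\,P_nq_k+\sigma\omega_k,\qquad \omega_k\overset{\rm iid}\sim N(0,1).$$
The seed and the answers form the *transcript* $\mathcal T$. Write $q=(q_1,\dots,q_K)$.

From $\mathcal T$ the analyst chooses $f:\mathcal X\to[-1,1]^r$ and a smooth real function $h$. The target and its influence function are
$$\theta=h(Pf),\qquad g=\nabla h(Pf)^T(f-Pf).$$
Examples are the error rate of a fitted classifier and, for bounded data, a population least squares coefficient in a selected model of bounded size. The statistician knows the data, the noise, the queries and $(f,h)$, but not the analyst's decision rule.

We use the first $m=\lceil n/\log n\rceil$ observations to center the queries. They are not held out, since every answer uses all $n$ observations. Put
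$$F(x)=\frac{q(x)}{\sigma\sqrt n},\qquad u(x)=F(x)-\frac1m\sum_{j\le m}F(X_j),\qquad u_i=u(X_i).$$
Unless stated otherwise, sums over observations run over $\mathcal I=\{m+1,\dots,n\}$. Define
$$w_i=\exp\big(-\langle u_i,\omega\rangle-\tfrac12\|u_i\|^2\big),\qquad \hat\mu=\frac{\sum_iw_if(X_i)}{\sum_iw_i},\qquad\hat\theta=h(\hat\mu). \tag{2}$$
With $\hat a_i=w_i\nabla h(\hat\mu)^T\{f(X_i)-\hat\mu\}$, define
$$\hat V=\sum_i\hat a_i^2+\sum_{i\ne j}\hat a_i\hat a_j\big(1-e^{-\langle u_i,u_j\rangle}\big),\qquad \widehat{\rm se}=\frac{\hat V^{1/2}}{\sum_iw_i},\qquad Z_n=\frac{\hat\theta-\theta}{\widehat{\rm se}}. \tag{3}$$
The *reweighted pivot* is $\Phi(Z_n)$. When these formulas are undefined, for instance if $\hat V\le0$, any convention may be used.

**Lemma 2 (Exact centering).** *For every $P$, $n$, $K$, every analyst and every $i\in\mathcal I$,*
$$E\big[w_i\{f(X_i)-Pf\}\mid\mathcal T,(X_j)_{j\ne i}\big]=0.$$

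*Proof.* By the chain rule, the density of the answers given the data and the seed is proportional to $\exp(-\|\omega\|^2/2)$, where $\omega=Y/\sigma-\sum_{j\le n}F(X_j)$. Its product with $w_i$ is $\exp(-\|\omega+u_i\|^2/2)$. For a fixed transcript this does not involve $X_i$. ∎

## 4. Selective CLT

Fix $r$ and constants $\varepsilon\in(0,1/2)$ and $C_0>0$. Everything else may depend on $n$. Matrix norms are operator norms. Let $\pi\in(0,1]$ be a lower bound on the probability of the selection event. We use three assumptions.

- The number of queries and the rarity of selection satisfy
$$\rho\log(n/\pi)=o(\log^2n),\qquad\text{where }\rho=\frac K{n\sigma^2}. \tag{Q}$$
- No single direction is queried too heavily:
$$\kappa_{\mathcal T}:=\|\mathrm{Cov}_P(q)\|/\sigma^2\le n^{1/2-\varepsilon}. \tag{Cov}$$
- The target is smooth and nondegenerate:
$$\|\nabla h\|,\|\nabla^2h\|\le C_0\text{ within distance }1/C_0\text{ of }Pf,\qquad Pg^2\ge1/C_0. \tag{Tar}$$

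Call a transcript *regular* if (Cov) and (Tar) hold for it.

**Theorem 3 (Selective CLT).** *Under (Q),*
$$\lim_{n\to\infty}\ \sup_{P,\ \mathrm{analyst},\ A}\ \sup_{t\in\mathbb R}\big|\Pr(Z_n\le t\mid\mathcal T\in A)-\Phi(t)\big|=0,$$
*where $A$ ranges over all measurable sets of regular transcripts with $\Pr(\mathcal T\in A)\ge\pi$.*

The set $A$ need not be affine or convex. Since it is arbitrary, we can also condition on the transcript itself.

**Corollary 4 (Conditioning on all the answers).** *Assume (Q) and fix $\delta>0$. For all large $n$, every $P$ and every analyst satisfy*
$$\Pr\Big(\mathcal T\text{ is regular and }\sup_t|\Pr(Z_n\le t\mid\mathcal T)-\Phi(t)|>\delta\Big)\le\pi .$$

Take $\sigma$ fixed. If $\pi=n^{-C}$, then (Q) says that $K=o(n\log n)$. If $K$ is fixed, (Q) allows $\pi=e^{-Cn}$ for every $C$. The selection region may then lie of order $\sqrt n$ standard errors from the parameter, whereas Markovic and Taylor assume a distance $o(\log n)$.

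**Theorem 5 (Length).** *In Theorem 3, suppose $\kappa_{\mathcal T}\le\kappa_0$ on $A$, where $1\le\kappa_0\le n^{1/2-\varepsilon}$. The following hold conditionally on $\mathcal T\in A$.*

1. *$\widehat{\rm se}^2=O_p(n^{\eta-1}\kappa_0)$ for every $\eta>0$.*
2. *If $\rho\log(2/\pi)=O(1)$, then $\widehat{\rm se}^2=O_p(\kappa_0/n)$.*
3. *If $\rho\{\kappa_0+\log(1/\pi)\}\to0$, then*
$$\frac{n\,\widehat{\rm se}^2}{Pg^2+\|\mathrm{Cov}_P(q,g)\|^2/\sigma^2}\to1\quad\text{in probability}.$$

The denominator in part 3 is the population version of the variance in (1). When the statistics are exactly Gaussian with known covariance, it gives the length of the uniformly most accurate unbiased interval conditional on the answers (Fithian et al., 2014).

**Remark (When (Cov) holds).** We always have $\kappa_{\mathcal T}\le K/\sigma^2$, so (Cov) is automatic for $K\le\sigma^2n^{1/2-\varepsilon}$.

For an example with more queries, run $S$ steps of noisy gradient descent for a generalized linear model with covariates $z\in[-1,1]^p$ and a 1-Lipschitz loss. Then $K=Sp$, and Cauchy–Schwarz gives $\kappa_{\mathcal T}\le S\|Pzz^T\|/\sigma^2$. Theorem 3 provides an interval for the population error rate of the last iterate from the training data alone, even when $p$ is proportional to $n$.

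**Remark (The exponent in (Cov)).** The exponent $1/2$ cannot be raised for this pivot. Let $P$ be uniform on $\{-1,0,1\}$, $\sigma=1$, $q_k(x)=x$ for all $k$, $\theta=Px^2$, and $\sqrt n\ll K\ll n$. Put $\xi=K^{-1/2}\sum_k\omega_k$. Expanding the weights gives
$$\sum_i\hat a_iX_i=-\tfrac29n\sqrt\rho\,\{\xi+o_p(1)\},\qquad\sum_i\hat a_iX_i^2=\tfrac29n+o_p(n).$$
Expanding the exponential in (3) then gives $\hat V=(2K/9)^2\{\xi^2-\tfrac12+o_p(1)\}$. This is negative with probability bounded away from zero.

## 5. Multiple views of the data

The views of Markovic and Taylor add noise to an objective function. Let $X_i=(z_i,y_i)$ with $z_i\in[-1,1]^p$. For $l=1,\dots,L$, with $L$ fixed, the analyst solves
$$\hat\beta_l=\arg\min_\beta\ \sum_{i\le n}\ell_l(z_i^T\beta;y_i)+\lambda_l\|\beta\|_1+\frac{\alpha_l}2\|\beta\|^2+\sigma\sqrt n\,\omega_l^T\beta,$$
where the $\omega_l$ are independent $N(0,I_p)$ and $\lambda_l,\alpha_l>0$. Each loss is convex and twice continuously differentiable in its first argument, with $|\ell_l'|\le1$. The logistic loss is an example. No regression model is assumed.

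The transcript consists of the solutions and the subgradients $\hat b_l\in\lambda_l\partial\|\hat\beta_l\|_1$ in their KKT equations. The loss and tuning parameters of a view may depend on the earlier views. Let $E_l$ be the support of $\hat\beta_l$. Compute (2) and (3) with
$$K=Lp,\qquad q(z,y)=\big(\ell_l'(z^T\hat\beta_l;y)\,z\big)_{l\le L},\qquad\omega=(\omega_l)_{l\le L}.$$

**Theorem 6 (Randomized LASSO).** *Assume (Q). Theorem 3 and Corollary 4 hold in this setting, with (Cov) replaced by*
$$\|Pzz^T\|\le C_0\sigma^2,\qquad\sum_l|E_l|\le n^{1/2-\varepsilon}.$$

The selective density now contains a Jacobian, but the pivot does not need to evaluate it.

## 6. A limit on the number of queries

We return to the setting of Section 3, with target $Pf$ for a real-valued $f$.

**Theorem 7 (Impossibility).** *Suppose $\sigma$ is bounded away from zero and $K\ge(2+\varepsilon)\sigma^2n\log n$. Let $\check\theta$ be any estimator based on the data, the noise, the queries, the answers and $f$. There are a distribution $P$ and an analyst for which*
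$$\Pr(|\check\theta-Pf|\ge1/5)\ge1/2-o(1).$$
*Moreover, $\kappa_{\mathcal T}=O(\log n)$, and $\mathrm{Var}_P(f)\ge4/25$ with probability tending to one.*

Thus even unconditional consistency is impossible beyond the order $n\log n$, for reasons unrelated to (Cov) or (Tar). The analyst in the proof uses outside knowledge of $P$ in choosing her target, which Theorem 3 permits.

## 7. Conclusion

Conditional inference after randomized queries remains possible far beyond the range of the Gaussian limit. Leave-one-out likelihood ratios center the estimating equation exactly, and they yield a normal pivot up to the optimal order of queries.

Our setting is narrower than that of Markovic and Taylor in two respects: the queries are bounded and the noise is Gaussian. We also condition on all the answers, which can cost power if the analyst sees only a summary of them. It remains open what is possible when $K\sim c\,\sigma^2n\log n$ with $0<c\le2$, and whether another pivot can dispense with (Cov).

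---

# SUPPLEMENT

## A. A central limit theorem for reweighted sums

### A.1. Setting

We prove one result that covers Sections 4 and 5. In the applications, $\mathbb P$ and $\mathbb E$ are conditional on $\mathcal T\in A$.

Let $\mathcal F$ be a $\sigma$-field and $N=|\mathcal I|\in[n/2,n]$. Suppose that, given $\mathcal F$, the density of $(X_i)_{i\in\mathcal I}$ with respect to $P^N$ is proportional to
$$\exp\Big(-\tfrac12\big\|y-\sum_iu(x_i)\big\|^2\Big)\det\Big(H_0+\sum_iH(x_i)\Big). \tag{A.1}$$
Here $y$, $u$, $H_0\succ0$ and $H(\cdot)\succeq0$ are $\mathcal F$-measurable. The matrices have at most $d$ rows, and $d=0$ means that the determinant is absent. The pair $(f,h)$ is $\mathcal F$-measurable and satisfies (Tar).

Put $\omega=y-\sum_iu_i$ and $G_{ij}=\langle u_i,u_j\rangle$, and use definitions (2) and (3). Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$. We assume the following for deterministic $\varrho$ and $\kappa\ge1$.

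- **(C1)** $\sup_x\|u(x)\|^2\le\varrho=o(\log n)$, and $\max_i\mathbb Ee^{t|\langle u_i,\omega\rangle|}\le n^{o(1)}$ for each fixed $t>0$.
- **(C2)** The event $\{\|G\|>\kappa\}$ is negligible, and $\kappa(\kappa+d^2)\le n^{1-\varepsilon}$.

Define
$$a_i=w_ig(X_i),\qquad T=\sum_ia_i,\qquad w_{ij}=w_iw_je^{-G_{ij}},\qquad R=\sum_{i\ne j}w_{ij}.$$
Let $\psi(x,x')=g(x)g(x')(e^{\langle u(x),u(x')\rangle}-1)$ and $\nu_k=\|P[g\,u^{\otimes k}]\|^2$. Set
$$\nu=\iint\psi\,dP\,dP=\sum_{k\ge1}\frac{\nu_k}{k!}\ge0,\qquad s^2=n+n^2\nu .$$
The scale $s$ is $\mathcal F$-measurable.

**Proposition 8.** *Under (C1) and (C2), $Z_n\Rightarrow N(0,1)$ and $\hat V/(\sum_ia_i^2+\nu R)\to1$ in probability.*

Throughout, $C$ denotes a constant that does not depend on $n$. Let
$$\Lambda=\exp\big(1+\varrho+\max_i|\langle u_i,\omega\rangle|\big),$$
and write $x\lesssim x'$ for the pointwise inequality $x\le C\Lambda^Cx'$. The weights $w_i,w_{ij}$ and their reciprocals are all $\lesssim1$.

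For fixed $k,j\ge1$, (C1) gives $\mathbb E\Lambda^k\le(\mathbb E\Lambda^{kj})^{1/j}\le n^{1/j+o(1)}$. Hence $\mathbb E\Lambda^k=n^{o(1)}$, and $\{\Lambda>n^\eta\}$ is negligible for each $\eta>0$. By Cauchy–Schwarz, a negligible event contributes $o(1)$ to the expectation of any variable that is $\lesssim n^C$ in absolute value.

### A.2. Exact identities

Let $S$ be $\{i\}$ or $\{i,j\}$, and let $\mathcal F_S$ be generated by $\mathcal F$ and the observations outside $S$. With $\bar H=H_0+\sum_iH(X_i)$, put
$$J_S=\det\Big(\bar H-\sum_{i\in S}H(X_i)\Big)\Big/\det\bar H\in(0,1].$$
The product of (A.1) and $w_SJ_S$ does not depend on $x_S$. Consequently, for a bounded $\mathcal F_S$-measurable function $\xi(\cdot)$,
$$\mathbb E[w_SJ_S\,\xi(X_S)\mid\mathcal F_S]=\mathbb E[w_SJ_S\mid\mathcal F_S]\int\xi\,dP^{|S|}. \tag{A.2}$$
Let $d_i=\operatorname{tr}\{\bar H^{-1}H(X_i)\}$. Since $\det(I-M)\ge1-\operatorname{tr}M$ for $0\preceq M\preceq I$,
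$$1-J_S\le\sum_{i\in S}d_i,\qquad\sum_id_i\le d. \tag{A.3}$$

**Lemma 9 (Variance inequality).** *Let $W=\sum_ib_i$, where $\mathbb E[J_ib_i\mid\mathcal F_i]=0$. Let $W^{(i)}$ be $\mathcal F_i$-measurable and put $\Delta W=(W-W^{(i)})_i$. If all these variables are square integrable, then*
$$\mathbb EW^2\le2\,\mathbb E\big[\|b\|\,\|\Delta W\|\big]+d\,\mathbb E\|b\|^2.$$

*Proof.* We have
$$\mathbb EW^2=\sum_i\mathbb E[J_ib_i(W-W^{(i)})]+\mathbb E\Big[W\sum_i(1-J_i)b_i\Big].$$
By (A.3), $\sum_i(1-J_i)^2\le d$. The last term is therefore at most $\frac12\mathbb EW^2+\frac d2\mathbb E\|b\|^2$. Apply Cauchy–Schwarz to the first term and rearrange. ∎

### A.3. The effect of deleting one observation

Write $\circ$ for entrywise products, and define
$$B=\operatorname{diag}(e^{-G_{ii}})+\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}G^{\circ k},\qquad\Gamma=I+\sum_{k\ge1}\frac{G^{\circ k}}{k!},\qquad\gamma=\|\Gamma\|.$$
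Thus $B_{ii}=1$, $B_{ij}=1-e^{-G_{ij}}$ for $i\ne j$, and $\hat V=\hat a^TB\hat a$. Put
$$V=a^TBa,\qquad D=\operatorname{diag}(a),\qquad Q=a^T(\Gamma+\Gamma^{\circ2})a,\qquad\chi=1+Q/s^2 .$$

By Schur's theorems, $G^{\circ k}$ and $\Gamma^{\circ2}$ are positive semidefinite, and $\|G^{\circ k}\|\le\varrho^{k-1}\|G\|$. Hence $\max(1,\|G\|)\le\gamma\lesssim1+\|G\|\lesssim n$. It follows from (C2) that
$$\mathbb E[\Lambda^C\gamma^j]\le n^{o(1)}\kappa^j\quad\text{for fixed }C,j\ge0. \tag{A.4}$$

Let $a^{(i)}=a-DBe_i$. Its $i$th entry is zero. For $j\ne i$ its $j$th entry is
$$a_je^{-G_{ij}}=g(X_j)\exp\big(-\langle u_j,\omega+u_i\rangle-\tfrac12\|u_j\|^2\big).$$
So $a^{(i)}$ is $\mathcal F_i$-measurable. The same is true of the sum of its entries, $T^{(i)}=T-(Ba)_i$, and of $a^{(i)T}Ma^{(i)}$ for $M\in\{B,B-I\}$.

Lemma 9 with $b=a$, together with $\|Ba\|\le\gamma\|a\|$ and (A.4), gives
$$\mathbb ET^2\le n^{1+o(1)}(\kappa+d). \tag{A.5}$$
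This bound holds with $g$ replaced by any uniformly bounded $\mathcal F$-measurable function of $P$-mean zero.

**Lemma 10 (Deletion bounds).** *Let $M\in\{B,B-I\}$ and $\delta_i=a^TMa-a^{(i)T}Ma^{(i)}$. Then*
$$M^2\preceq\gamma\Gamma,\qquad\|Ma\|^2\le\gamma Q,\qquad\Big|\sum_ia_i\delta_i\Big|\lesssim\gamma Q,\qquad\|\delta\|^2\lesssim\gamma^3Q.$$

*Proof.* The two series show that $-\Gamma\preceq M\preceq\Gamma$. Hence $M=\Gamma^{1/2}O\Gamma^{1/2}$ with $\|O\|\le1$, which gives the first two claims.

Next, $\delta_i=2(BDMa)_i-\delta_i'$ with $\delta_i'=(BDMDB)_{ii}$. For the first term, $|(Ba)^TD(Ma)|\lesssim\gamma Q$ and $\|BDMa\|^2\lesssim\gamma^3Q$. For the second, $|\delta_i'|\le(BD\Gamma DB)_{ii}$, so
$$\sum_i|\delta_i'|\le\operatorname{tr}(D\Gamma DB^2)\le\gamma\operatorname{tr}(D\Gamma D\Gamma)=\gamma\,a^T\Gamma^{\circ2}a\le\gamma Q.$$
Also $|\delta_i'|\lesssim\gamma(B^2)_{ii}\le\gamma^2\Gamma_{ii}\lesssim\gamma^2$. Therefore $|\sum_ia_i\delta_i'|\lesssim\gamma Q$ and $\|\delta'\|^2\lesssim\gamma^3Q$. ∎

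**Lemma 11 (Size of $Q$).** *For fixed $C,j\ge0$, $\mathbb E[\Lambda^C\gamma^j\chi]\le n^{o(1)}\kappa^j$.*

*Proof.* We have $0\le\chi\lesssim n$. After discarding the negligible events $\{\Lambda>n^\eta\}$ and $\{\|G\|>\kappa\}$, with $\eta$ arbitrarily small, it suffices to prove that $\mathbb E[Q/s^2]\le n^{o(1)}$.

The diagonal terms of $Q$ sum to $\lesssim n$. The other terms sum to $\sum_{i\ne j}w_{ij}\tilde\psi(X_i,X_j)$, where
$$\tilde\psi(x,x')=g(x)g(x')\big(e^{3\langle u(x),u(x')\rangle}-e^{2\langle u(x),u(x')\rangle}\big).$$
Let $\tilde\nu=\iint\tilde\psi\,dP\,dP=\sum_k(3^k-2^k)\nu_k/k!$. Since $\nu_k\le C\varrho^k$, Hölder's inequality gives, for each fixed $t>1$,
$$0\le\tilde\nu\le\nu^{1-1/t}\Big(\sum_k3^{tk}\nu_k/k!\Big)^{1/t}\le C\nu^{1-1/t}e^{3^t\varrho}.$$
Now $\nu\le s^2/n^2$ and $s^2\ge n$, so $n^2\tilde\nu/s^2\le Cn^{1/t}e^{3^t\varrho}$. As $t$ is arbitrary, $n^2\tilde\nu/s^2\le n^{o(1)}$. By (A.2),
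$$\mathbb E\Big[s^{-2}\sum_{i\ne j}w_{ij}J_{ij}\tilde\psi(X_i,X_j)\Big]=\mathbb E\Big[s^{-2}\tilde\nu\sum_{i\ne j}w_{ij}J_{ij}\Big]\le n^{o(1)}.$$

It remains to remove the factors $J_{ij}$. We have $|\tilde\psi(X_i,X_j)|\lesssim|G_{ij}|$ and $\sum_j|G_{ij}|\le\{n(G^2)_{ii}\}^{1/2}\le(n\gamma\varrho)^{1/2}$. By (A.3), replacing $J_{ij}$ by one changes the sum by $\lesssim d\sqrt{n\gamma}$. By (A.4) and (C2), this change has expectation at most $n^{1+o(1)}$. ∎

### A.4. The variance estimate is positive

The matrix $B$ can be indefinite. The next lemma shows that the off-diagonal part of $V$ is nevertheless close to the nonnegative quantity $\nu R$.

**Lemma 12.** *Write $V=\sum_ia_i^2+\nu R+W$. Then $\mathbb E[W^2/s^4]\le n^{-\varepsilon+o(1)}$. Moreover, $V/(\sum_ia_i^2+\nu R)\to1$ in probability, and $\mathbb P(V\ge n^{-\eta}s^2)\to1$ for each $\eta>0$.*

*Proof.* Let $\psi_1(x)=\int\psi(x,x')P(dx')$ and
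$$b_i=\sum_{j\ne i}w_{ij}\big\{\psi(X_i,X_j)-\psi_1(X_j)+\psi_1(X_i)-\nu\big\}.$$
By symmetry, $\sum_ib_i=a^T(B-I)a-\nu R=W$. The ratio $w_{ij}/w_i$ is $\mathcal F_i$-measurable, and the expression in braces integrates to zero in $X_i$ under $P$. Hence $\mathbb E[J_ib_i\mid\mathcal F_i]=0$ by (A.2).

To bound $b$, let $\Psi=(u^{\otimes k}/\sqrt{k!})_{k\ge1}$. The vectors $\Psi(X_i)$ have Gram matrix $\Gamma-I$. Also $\psi_1=g\,\langle\Psi,P[g\Psi]\rangle$ and $\|P[g\Psi]\|^2=\nu$. It follows that $\sum_i\psi_1(X_i)^2\le C\gamma\nu$.

The matrix $\Omega=(w_{ij}1_{i\ne j})$ has norm and row sums $\lesssim n$. The contribution of $\psi(X_i,X_j)$ to the vector $b$ is $D(B-I)a$. Lemma 10 therefore gives
$$\|b\|\lesssim\sqrt{\gamma Q}+n\sqrt{\gamma\nu}+n^{3/2}\nu\lesssim s^2\sqrt{\gamma\chi/n}.$$

Next let $R^{(i)}=(\mathbf 1-Be_i)^T\Omega(\mathbf 1-Be_i)$. This is the sum of $w_{jk}e^{-G_{ij}-G_{ik}}$ over distinct $j,k\ne i$, so it is $\mathcal F_i$-measurable. We have
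$$R-R^{(i)}=2(B\Omega\mathbf 1)_i-(B\Omega B)_{ii},\qquad|(B\Omega B)_{ii}|\lesssim n(B^2)_{ii}\lesssim n\gamma .$$
Hence $\|\Delta R\|\lesssim\gamma n^{3/2}$. With $W^{(i)}=a^{(i)T}(B-I)a^{(i)}-\nu R^{(i)}$, Lemma 10 gives
$$\|\Delta W\|\lesssim\sqrt{\gamma^3Q}+\nu\gamma n^{3/2}\lesssim s^2\sqrt{\gamma^3\chi/n}.$$
Apply Lemma 9 to $W/s^2$, and then Lemma 11:
$$\mathbb E[W^2/s^4]\le n^{o(1)}(\kappa^2+d\kappa)/n\le n^{-\varepsilon+o(1)}.$$

Finally, (A.5) applied to $g^2-Pg^2$ gives
$$\sum_iw_ig(X_i)^2=Pg^2\sum_iw_i+O_p(n^{3/4}).$$
We also have $Pg^2\ge1/C_0$ and $w_i^{-1},w_{ij}^{-1}\lesssim1$. So for each $\eta>0$, with probability tending to one, $\sum_ia_i^2\ge n^{1-\eta}$ and $R\ge n^{2-\eta}$. On this event $\sum_ia_i^2+\nu R\ge n^{-\eta}s^2$. The remaining claims follow from the bound on $W$, since $\eta$ is arbitrary. ∎

### A.5. Applying Stein's method

We show that $T/\sqrt V\Rightarrow N(0,1)$. Fix a smooth $\tau:\mathbb R\to[1/2,\infty)$ that is constant on $(-\infty,0]$ and equals $\sqrt v$ for $v\ge1$. Set
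$$\eta=\varepsilon/20,\qquad\lambda=n^{-\eta}s,\qquad Z=\frac{T}{\lambda\,\tau(V/\lambda^2)}.$$
By Lemma 12, $Z=T/\sqrt V$ with probability tending to one.

Let $\varphi$ be either $\arctan$ or a smooth compactly supported function. Then $\varphi$, $(1+|z|)\varphi'$ and $(1+z^2)\varphi''$ are bounded. Consequently
$$\Theta(t,v)=\varphi\{t/\tau(v)\}/\tau(v)$$
is bounded and has bounded first and second derivatives.

Write $\Theta$ for its value at $(T/\lambda,V/\lambda^2)$, and $\Theta^{(i)}$ for its value at $(T^{(i)}/\lambda,a^{(i)T}Ba^{(i)}/\lambda^2)$. The latter is $\mathcal F_i$-measurable, so (A.2) gives
$$\mathbb E[Z\varphi(Z)]=\sum_i\mathbb E\Big[\frac{a_i}\lambda(\Theta-\Theta^{(i)})\Big]+\sum_i\mathbb E\Big[\frac{a_i}\lambda(1-J_i)\Theta^{(i)}\Big].$$
With $\delta_i$ as in Lemma 10 for $M=B$, Taylor's theorem gives
$$\Theta-\Theta^{(i)}=\Theta_t\frac{(Ba)_i}\lambda+\Theta_v\frac{\delta_i}{\lambda^2}+O\Big(\frac{(Ba)_i^2}{\lambda^2}+\frac{\delta_i^2}{\lambda^4}\Big).$$
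The derivatives are evaluated at $(T/\lambda,V/\lambda^2)$ and do not depend on $i$.

The first term contributes $\mathbb E[\varphi'(Z)U]$, where $U=V/\{\lambda\tau(V/\lambda^2)\}^2$. By Lemma 10 and (A.3), the sum of all other terms is, in absolute value,
$$\lesssim\frac{\gamma Q}{\lambda^3}+\frac{\gamma^3Q}{\lambda^5}+\frac d\lambda\le n^{5\eta}\Big(\frac{\gamma\chi}{n^{1/2}}+\frac{\gamma^3\chi}{n^{3/2}}+\frac d{n^{1/2}}\Big).$$
By Lemma 11 and (C2), its expectation is at most $n^{5\eta-\varepsilon/2+o(1)}\to0$.

We have $U=1$ when $V\ge\lambda^2$, and $V\ge-|W|$ always. Lemma 12 therefore gives
$$\mathbb E|U-1|\le5\,\mathbb P(V<\lambda^2)+4\,\mathbb E[|W|/\lambda^2]\to0 .$$
Thus $\mathbb E[\varphi'(Z)-Z\varphi(Z)]\to0$. The choice $\varphi=\arctan$ shows that $Z$ is tight. Every subsequential limit law $\mathsf m$ satisfies $\mathsf m'+z\,\mathsf m=0$ in the sense of distributions, and so is $N(0,1)$.

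### A.6. Completing the proof of Proposition 8

In this step $\eta>0$ is arbitrarily small. Applying (A.5) to each coordinate of $f-Pf$ gives
$$\|\hat\mu-Pf\|^2=O_p\{n^{\eta-1}(\kappa+d)\}.$$
By (Tar),
$$(\hat\theta-\theta)\sum_iw_i=T+O_p\{n^\eta(\kappa+d)\},\qquad\|\hat a-a\|^2=O_p\{n^\eta(\kappa+d)\}.$$
Since $\kappa+d\le2n^{(1-\varepsilon)/2}$, Lemma 12 shows that the first remainder is $o_p(\sqrt V)$. By Lemmas 10–12,
$$|\hat V-V|\le2\|Ba\|\,\|\hat a-a\|+\gamma\|\hat a-a\|^2=O_p(n^{\eta-\varepsilon/2}s^2)=o_p(V).$$
Both assertions of the proposition follow. ∎

## B. Proofs of Section 4

We first record a matrix Chernoff bound. The argument is that of Ahlswede and Winter (2002), made free of the dimension as in Minsker (2017).

**Lemma 13.** *Let $M_1,\dots,M_n$ be adapted matrices with $0\preceq M_i\preceq bI$. Suppose their conditional means given the past are $\preceq\Sigma$, where $\Sigma$ is known at time zero, $n\|\Sigma\|\le a$ and $\operatorname{tr}\Sigma\le b$. For $x\ge1$, the event $\|\sum_{i\le n}M_i\|>2a+bx$ has probability at most $4ne^{-x}$.*

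*Proof.* Rescale so that $b=1$. Let $S_i=\sum_{j\le i}M_j$ and $t_i=E\operatorname{tr}(e^{S_i}-I)$. The Golden–Thompson inequality $\operatorname{tr}e^{S+M}\le\operatorname{tr}(e^Se^M)$ and the bound $e^{M_i}\preceq I+2M_i$ give
$$t_i\le t_{i-1}+2E\operatorname{tr}(e^{S_{i-1}}\Sigma)\le(1+2a/n)t_{i-1}+2.$$
Hence $t_n\le2ne^{2a}$. Apply Markov's inequality. ∎

**Proof of Theorem 3.** It suffices to consider an arbitrary sequence of distributions, analysts and sets $A$. Let $\mathbb P=\Pr(\cdot\mid\mathcal T\in A)$, and let $\mathcal F$ be generated by $\mathcal T,X_1,\dots,X_m$. The likelihood in the proof of Lemma 2 gives (A.1) with $d=0$. We may take $\varrho=4\rho$.

*Condition (C1).* Under $\Pr$, given the data and the seed, $\langle u_i,\omega\rangle$ is a Gaussian martingale transform. Its coefficients are predictable and their squares sum to at most $\varrho$. Hence $Ee^{t\langle u_i,\omega\rangle}\le e^{t^2\varrho/2}$ for all real $t$.

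Put $x=\log(2/\pi)$. For $j\ge1$, Jensen's inequality gives
$$\mathbb Ee^{t|\langle u_i,\omega\rangle|}\le\big(2\pi^{-1}e^{j^2t^2\varrho/2}\big)^{1/j}.$$
Taking $j=1+\sqrt{x/\varrho}$ yields
$$\log\mathbb Ee^{t|\langle u_i,\omega\rangle|}\le\sqrt{x\varrho}+\tfrac12t^2\big(\varrho+\sqrt{x\varrho}\big). \tag{B.1}$$
This is $o(\log n)$ by (Q).

*Condition (C2).* We must transfer (Cov) from the population to the sample, although the queries depend on the sample.

Let $p_i$ be the $P$-density of $X_i$ given $\mathcal T$ and all the other observations. For $i\in\mathcal I$ it is proportional to $1/w_i$, so $p_i(X_i)=\mathbb E[w_i\mid\mathcal F_i]/w_i$. By (B.1) and Cauchy–Schwarz, each fixed moment of $p_i(X_i)$ is at most $n^{o(1)}$. The observations are exchangeable given $\mathcal T$, so this holds for all $i\le n$.

Let $\bar p_i$ be the $P$-density of $X_i$ given $\mathcal T,X_1,\dots,X_{i-1}$. It is a conditional expectation of $p_i$. Hence
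$$\mathbb E\,\bar p_i(X_i)^k=\mathbb E\int\bar p_i^{\,k+1}dP\le\mathbb E\int p_i^{k+1}dP\le n^{o(1)}.$$
So $\{\max_i\bar p_i(X_i)>n^\eta\}$ is negligible for each $\eta>0$.

Put $v=F-PF$, $v_i=v(X_i)$ and $\Sigma_F=\mathrm{Cov}_P(F)$, so that $n\|\Sigma_F\|=\kappa_{\mathcal T}$. Given $\mathcal T,X_1,\dots,X_{i-1}$, the matrix
$$M_i=v_iv_i^T1\{\bar p_i(X_i)\le n^\eta\}$$
has mean $\preceq n^\eta\Sigma_F$. Apply Lemma 13 under $\mathbb P$ with $a=n^{\eta+1/2-\varepsilon}$, $b=n^\eta\varrho$ and $x=\log^2n$. Outside a negligible event, $\|\sum_{i\le n}v_iv_i^T\|\le3n^{\eta+1/2-\varepsilon}$.

Since $u_i=v_i-m^{-1}\sum_{j\le m}v_j$, convexity gives
$$\sum_{i\in\mathcal I}u_iu_i^T\preceq\frac{2n}m\sum_{i\le n}v_iv_i^T. \tag{B.2}$$
The left side has norm $\|G\|$. Taking $\eta=\varepsilon/4$ gives (C2) with $\kappa=n^{(1-\varepsilon)/2}$. Proposition 8 completes the proof. ∎

**Proof of Corollary 4.** Choose a grid of $M$ points that cuts the line into intervals of normal probability at most $\delta/2$. A Kolmogorov distance above $\delta$ forces an error above $\delta/2$ at a grid point.

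If the claim fails along a subsequence, then for one grid point and one sign of the error, the corresponding regular transcripts form a set $A$ of probability at least $\pi/(2M)$. Condition (Q) still holds with this lower bound. Averaging over $A$ contradicts Theorem 3. ∎

**Proof of Theorem 5.** Cauchy–Schwarz gives $\|P[\xi v]\|^2\le\|\Sigma_F\|P\xi^2$. Apply this to $\xi$ times each coordinate of $v^{\otimes(k-1)}$ and sum, to get
$$\|P[\xi v^{\otimes k}]\|^2\le\varrho^{k-1}\|\Sigma_F\|\,P\xi^2,\qquad k\ge1. \tag{B.3}$$
Write $u=v-\bar v$, where $\|\bar v\|^2\le\varrho$, and put $\tilde g=ge^{-\langle v,\bar v\rangle}$. Since $Pg=0$,
$$\nu=e^{\|\bar v\|^2}\sum_{k\ge0}\frac{\|P[\tilde gv^{\otimes k}]\|^2}{k!},\qquad(P\tilde g)^2\le P(\tilde g-g)^2\le C\varrho e^{2\varrho}\|\Sigma_F\|.$$
Use (B.3) with $\xi=\tilde g$ for $k\ge2$, and with $\xi=g$ and $\xi=\tilde g-g$ for $k=1$. Since $\|\Sigma_F\|\le\varrho$, this gives
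$$\big|n\nu-\|\mathrm{Cov}_P(q,g)\|^2/\sigma^2\big|\le C\varrho e^{C\varrho}\kappa_0,\qquad n\nu\le Ce^{C\varrho}\kappa_0. \tag{B.4}$$

By Proposition 8,
$$\widehat{\rm se}^2=\{1+o_p(1)\}\,\frac{\sum_ia_i^2+\nu R}{(\sum_iw_i)^2}.$$
By (B.4) the fraction is $\lesssim\kappa_0/n$, which proves part 1.

In part 2, (B.1) bounds all fixed moments of $w_i^{\pm1}$. Thus $\sum_ia_i^2=O_p(n)$, $R=O_p(n^2)$, and $1/\sum_iw_i\le N^{-2}\sum_iw_i^{-1}=O_p(1/n)$. Now use (B.4).

In part 3, the right side of (B.1) tends to zero, so $w_i\to1$ and $w_{ij}\to1$ in every $L^k$. Hence $\sum_iw_i/n\to1$ and $R/n^2\to1$ in probability. Applying (A.5) to $g^2-Pg^2$ also gives $\sum_ia_i^2/n-Pg^2\to0$ in probability. The first bound in (B.4) finishes the proof. ∎

## C. Proof of Theorem 6

We use the change of variables of Tian Harris et al. (2016). The vector $t_l=\hat\beta_l+\hat b_l$ determines $\hat\beta_l$ by soft thresholding, and hence determines $\hat b_l$. The KKT equation is
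$$-\sigma\sqrt n\,\omega_l=\sum_{i\le n}\ell_l'(z_i^T\hat\beta_l;y_i)z_i+\alpha_l\hat\beta_l+\hat b_l .$$
By strong convexity it defines a bijection $t_l\mapsto\omega_l$, which is locally Lipschitz. Off a null set its derivative is block triangular, with determinant proportional to
$$\det\Big(\alpha_lI+\sum_{i\le n}\ell_l''(z_i^T\hat\beta_l;y_i)\,z_{i,E_l}z_{i,E_l}^T\Big).$$
Multiplying the densities of the successive views gives (A.1), with block diagonal matrices and $d\le n^{1/2-\varepsilon}$. The terms with $i\le m$ are absorbed into $H_0$. Again $\varrho=4\rho$.

For (C1), the bound $|\ell_l'|\le1$ gives
$$|\langle u_i,\omega\rangle|\le2L\max_{j\le n,\,l\le L}\frac{|\langle z_j,\omega_l\rangle|}{\sigma\sqrt n}.$$
Under $\Pr$ and given the data, each $\langle z_j,\omega_l\rangle/(\sigma\sqrt n)$ is centered Gaussian with variance at most $\rho$. It therefore satisfies (B.1). As in Section A.1, a maximum of $nL$ such variables has all fixed exponential moments $n^{o(1)}$.

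For (C2), Cauchy–Schwarz gives
$$\Big\|\sum_{i\le n}F(X_i)F(X_i)^T\Big\|\le\frac L{n\sigma^2}\Big\|\sum_{i\le n}z_iz_i^T\Big\|.$$
Apply Lemma 13 under $\Pr$ to $z_iz_i^T/(n\sigma^2)$, with $a=C_0$, $b=\rho$ and $x=\log(1/\pi)+\log^2n$. The right side above is $O(\log^3n)$, except on an event of probability at most $4n\pi e^{-\log^2n}$. That event is negligible given $\mathcal T\in A$.

Inequality (B.2) also holds with $F(X_i)$ in place of $v_i$. So (C2) holds with $\kappa=\log^5n$, and Proposition 8 applies. The proof of Corollary 4 is unchanged. ∎

## D. Proofs of the negative results

**Proof of Proposition 1.** Here $\rho=K/n\to0$. Put $g_i=f(X_i)-\theta$ and
$$\xi_i=\langle X_i,\omega\rangle/\sqrt K\sim N(0,1),\qquad\zeta_i=\langle X_i,Y\rangle/\sqrt K.$$
Use the weights $w_i=e^{-\sqrt\rho\,\xi_i-\rho/2}$ of Section 2.2, and let all sums run over $i\le n$.

Let $T=\sum_iw_ig_i$. By (A.2) with $u(x)=x/\sqrt n$,
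$$ET^2=nE[w_1^2g_1^2]+n(n-1)E[\nu w_{12}].$$
Here $Ew_1^2=e^\rho$ and $Ew_{12}=1$, while (B.3) with $\Sigma_F=I/n$ gives $\nu\le C/n$. So $T=O_p(\sqrt n)=o_p(K)$. Expanding the weights,
$$T=\sum_ig_i(1-\sqrt\rho\,\xi_i)+\frac\rho2\sum_ig_i(\xi_i^2-1)+O_p(n\rho^{3/2}). \tag{D.1}$$

The vector $(\zeta_1,\xi_1,\zeta_2,\xi_2)$ is a normalized sum of $K$ i.i.d. vectors with bounded fourth moments, and its mean is $O(\sqrt\rho)$. By Lyapunov's theorem it converges to two independent copies of a centered Gaussian pair $(\zeta,\xi)$ with variances $2$ and $1$ and covariance $1$. Exchangeability and uniform integrability give the $L^2$ limits
$$\frac1n\sum_i(\xi_i^2-1)\to0,\qquad\frac1n\sum_i(\xi_i^2-1)\cos\zeta_i\to E[(\xi^2-1)\cos\zeta]=-E\cos\zeta=-e^{-1}.$$
So the first sum in (D.1) equals $K/(2e)+o_p(K)$. It differs from $n(\tilde\theta-\theta)$ by $\sqrt\rho\,\bar g\sum_i\xi_i=O_p(\sqrt K)$, where $\bar g$ is the average of the $g_i$. This proves the first claim.

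Finally, $\hat v\le1$ and $\|\hat C\|^2\le\|n^{-1}\sum_iX_iX_i^T\|=O_p(1+\rho\log n)$ by Lemma 13. Hence $\widetilde{\rm se}=o_p(K/n)$. ∎

**Proof of Theorem 7.** The analyst first locates cells that contain no observation, and then asks about those cells. This is the reconstruction idea of Dinur and Nissim (2003) and Hardt and Ullman (2014). Hadamard queries were used for reconstruction by Dwork and Yekhanin (2008).

Let $M\in[2n,4n)$ be a power of two and $\mathcal X=\{1,\dots,M\}\times\{-1,1\}$. For $b\in\{-1,1\}^M$, let $P_b$ be uniform on the points $(j,b_j)$.

The analyst queries each row of an $M\times M$ Hadamard matrix, viewed as a function of $j$, exactly $S=\lceil2\sigma^2n\log n/M\rceil$ times. This takes at most $K$ queries for large $n$, and any remaining queries are zero. We have $\kappa_{\mathcal T}\le S/\sigma^2=O(\log n)$.

By averaging and inverting the matrix, she obtains $\hat N_j=N_j+\epsilon_j$, where $N_j$ is the number of observations in cell $j$. The $\epsilon_j$ are independent centered normals with variance $n\sigma^2/(SM)\le1/(2\log n)$.

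Let $U=\{j:\hat N_j\le0\}$. The probability that $U$ contains an occupied cell is at most $n\Phi(-\sqrt{2\log n})\to0$. At least half the cells are empty, and each empty cell belongs to $U$ independently with probability $1/2$. So with probability tending to one,
$$U\text{ contains no occupied cell}\quad\text{and}\quad1/5\le|U|/M\le3/5. \tag{D.2}$$

For $c\in\{-1,1\}$, the analyst indexed by $(b,c)$ chooses
$$f(j,e)=c\,b_j\,e\,1\{j\in U\}.$$
Then $P_bf=c|U|/M$, and $\mathrm{Var}_{P_b}(f)\ge4/25$ on (D.2).

Draw $(b,c)$ uniformly. The set $U$ depends only on the cell labels and the noise. Hence flipping the signs of $c$ and of all $b_j$ with $j\in U$ preserves the joint distribution. On (D.2) this flip leaves the data, noise, queries, answers and $f$ unchanged, and it reverses the sign of the target.

Any estimator therefore errs by at least $1/5$ with probability at least $1/2-o(1)$, averaged over $(b,c)$. The same bound then holds for some fixed $(b,c)$. ∎
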